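# The Darmois Construction Survives Independent Mechanism Analysis on Haar Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Mechanism Analysis (IMA) restricts nonlinear Independent Component Analysis (ICA) to mixing functions with orthogonal Jacobian columns. For data on a manifold, IMA is known to reject the spurious solution obtained by rotating the sources and applying the Darmois construction, provided that the true mixing is conformal. We ask what happens on the rest of the IMA class. With three or more sources, conformality can be dropped for almost every rotation. For supersmooth sources, at most one of them Gaussian, we determine all exceptions: they are the unbalanced Haar wavelet transforms whose merges have Efron's monotonicity property. Every Haar transform is an exception when the sources are log-concave. Finally, for light-tailed sources containing Gaussian noise, an exception that mixes three or more sources requires more observed than latent dimensions. The manifold hypothesis thus admits spurious solutions that IMA excludes in equal dimensions.

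## 1 Introduction

Nonlinear ICA seeks independent latent sources behind nonlinearly mixed observations. The basic obstacle is the Darmois construction, which turns any smooth positive density into independent components, whether or not these are the true sources (Darmois, 1951; Hyvärinen and Pajunen, 1999). A first test for a restriction on the mixing function is therefore whether it rejects this construction. IMA passes the test when there are as many observations as sources (Gresele et al., 2021, Thm. 4.7), because a triangular Jacobian with orthogonal columns is diagonal.

Ghosh et al. (2023) extend IMA to observations on a $d$-dimensional manifold in $\mathbb R^m$. They build a Darmois solution from a rotation of the sources, and prove that IMA rejects it when the true mixing is *conformal*. For $d\ge3$, conformal models are already identifiable among themselves (Buchholz et al., 2022). Less is understood about the full IMA class. Simon et al. (2026) argue that orthogonality gives identifiability beyond the conformal case, while Buchholz et al. (2022) exhibit spurious IMA solutions for Gaussian and other rotation-invariant observations.

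In this work, we ask: **for which sources and rotations is there a manifold on which both the true mixing and its Darmois solution satisfy IMA?** We know of no earlier treatment of this question. The answer is governed by unbalanced Haar wavelets (Girardi and Sweldens, 1997) and by the theorem of Efron (1965) that independent log-concave variables increase stochastically with their sum. The resulting counterexamples need no symmetry, and allow a freely chosen log-concave density for each source.

**Structure and Main Contributions:**

- §2 recalls the model and the Darmois solution.
- In §3, we reduce the question to a linear system that does not involve the manifold.
- In §4, we remove the conformality assumption for almost every rotation when $d\ge 3$.
- In §5, we classify the surviving rotations, first on manifolds and then for $m=d$.

## 2 Background

Let $s\in\mathbb R^d$, $d\ge2$, have density $p=\prod_i p_i(s_i)$. We observe $f(s)$, where $f:\mathbb R^d\to\mathbb R^m$ is a smooth embedding. Throughout, each $p_i$ is **regular**: it is positive and smooth on $\mathbb R$, and it and all its derivatives are bounded. Regularity is preserved by rescaling and convolution.

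The IMA contrast of Ghosh et al. (2023) is

$$
C_{\rm IMA}(f,p)=\mathbb E\Big[\sum_{i}\log\|\partial_i f\|-\tfrac12\log\det (J_f^\top J_f)\Big].
$$

It is nonnegative by Hadamard's inequality. By continuity, it vanishes exactly when $J_f^\top J_f$ is diagonal everywhere.

**Definition 1 (Darmois solution; Ghosh et al., 2023).** Let $O$ be an orthogonal matrix and $\tilde x=Os$. Let $u_k(s)$ be the conditional distribution function of $\tilde x_k$ given $\tilde x_1,\dots,\tilde x_{k-1}$, evaluated at $Os$. The Darmois solution is $f^D=f\circ u^{-1}$, with the uniform density $p_u$ on $(0,1)^d$.

The map $u$ is a diffeomorphism (Lemma 1), and $(f^D,p_u)$ generates the same observations as $(f,p)$. Ghosh et al. prove that $C_{\rm IMA}(f^D,p_u)>0$ if $f$ is conformal, at most one source is Gaussian, and $O$ is not a signed permutation.

## 3 Surviving IMA under the Manifold Hypothesis

**Definition 2 (Survival).** Given $p$, the matrix $O$ *survives in $\mathbb R^m$* if some smooth embedding $f:\mathbb R^d\to\mathbb R^m$ satisfies

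$$
C_{\rm IMA}(f,p)=C_{\rm IMA}(f^D,p_u)=0 .
$$

It *survives* if this holds for some $m$.

**Proposition 1.** *The matrix $O$ survives if and only if there are smooth positive functions $w_1,\dots,w_d$ on $\mathbb R^d$ with*

$$
\sum_{i=1}^d w_i\,\partial_i u_k\,\partial_i u_l=0\qquad\text{for all }k\ne l. \tag{1}
$$

*In that case one can take $m=d+(d+2)(d+3)/2$ and $f(s)=(Os/\sqrt2,\,F(s))$ for a smooth map $F$.*

We call such weights *admissible*. For an embedding as in Definition 2, the weights $w_i=\|\partial_i f\|^{-2}$ are admissible.

With the embedding of Proposition 1, the Darmois solution requires no access to the sources. It is the ordinary Darmois construction applied to the first $d$ observed coordinates.

## 4 Ruling out the Darmois solution without conformality

**Theorem 1.** *Let $d\ge3$, and suppose that not all sources are Gaussian. Then almost every orthogonal matrix $O$ has the following property: for every $m$ and every smooth embedding $f:\mathbb R^d\to\mathbb R^m$ with $C_{\rm IMA}(f,p)=0$, we have $C_{\rm IMA}(f^D,p_u)>0$.*

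The exceptional null set does not depend on $f$, so the manifold may be chosen after the rotation. The proof uses the fact that the last row of $O$ generically determines the weights up to a common factor. These weights then constrain the first row.

## 5 The rotations that survive

### 5.1 Classification on manifolds

**Definition 3 (Haar matrix).** An invertible matrix is *Haar* if, for every $k$, the span of its first $k$ rows has a basis of vectors with pairwise disjoint supports.

The $k-1$ basis vectors at one level are combinations of disjoint nonempty subsets of the $k$ basis vectors at the next. Hence, in passing from $k$ to $k-1$, either one vector is dropped or two are merged. The merges form a binary forest whose leaves are the sources.

When discussing a Haar matrix, we rescale the sources by nonzero constants so that the basis vectors represent the sums $y_L=\sum_{i\in L}s_i$ over the nodes $L$ of this forest.

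Every invertible $2\times2$ matrix is Haar. So are the Haar wavelet and Helmert matrices with rows ordered from coarse to fine, for example

$$
\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\ \sqrt2&-\sqrt2&0&0\\0&0&\sqrt2&-\sqrt2\end{pmatrix}.
$$

**Definition 4 (Monotone pair).** For independent $X,Y$ with regular densities, put

$$
U(x,y)=\Pr[X\le x\mid X+Y=x+y],\qquad
\alpha=\frac{-U_y}{U_x-U_y},\qquad \beta=1-\alpha .
$$

The pair is *monotone* if $\alpha,\beta>0$ everywhere.

The denominator is a conditional density, so it is positive. The functions $\alpha$ and $\beta$ are the rates at which the conditional quantiles of $X$ and $Y$ move as their sum increases. Monotonicity is thus a strict form of Efron's property.

We call a source *supersmooth* if its characteristic function is bounded in modulus by $Ce^{-c|t|^r}$ for some $C,c>0$ and $r>1$. Any random variable plus an arbitrarily small independent Gaussian noise is regular and supersmooth.

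**Theorem 2.**

*(i) An orthogonal Haar matrix survives if and only if $(y_L,y_R)$ is monotone for each of its merges $(L,R)$. Writing $w_L=\sum_{i\in L}w_i$, smooth positive weights are admissible exactly when every merge satisfies*

$$
\frac{w_L}{w_L+w_R}=\alpha_{L,R}(y_L,y_R). \tag{2}
$$

*(ii) If the sources are supersmooth and at most one is Gaussian, then every surviving matrix is Haar.*

By (2), $w_i$ is the product of the factors $\alpha$ or $\beta$ along the path from the root to leaf $i$, times one free positive function per tree. For a single tree, the sources and the rotation therefore determine the metric of the manifold up to a conformal factor.

**Corollary 1.** *If all sources are log-concave, every orthogonal Haar matrix survives. For sources with finite means, the converse also holds.*

When the forest is a single tree, every $u_k$ depends on at least two sources. The Darmois solution then has zero contrast and recovers none of them.

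**Example (the condition $r>1$ is sharp).** Let $s_i=\log G_i$ for independent gamma variables $G_1,G_2,G_3$ of unit scale. These sources are regular and satisfy the bound above with $r=1$. Let $O$ have rows proportional to $(1,-1,0)$, $(1,1,-2)$ and $(1,1,1)$, in this order. It is not Haar.

The variables $G_1/G_2$, $(G_1+G_2)/G_3$ and $G_1+G_2+G_3$ are independent. Each $\tilde x_k$ is an increasing function of the $k$-th of them given the earlier ones, so $u_k$ is a function of the $k$-th alone. For the IMA map $f(s)=(e^{s_i/2})_{i\le 3}$, these are reparametrized spherical coordinates. Hence $O$ survives.

### 5.2 The role of the extra dimensions

Call a source *noisy* if it is the sum of a variable with a finite exponential moment ($\mathbb E e^{c|\xi|}<\infty$ for some $c>0$) and an independent nondegenerate Gaussian.

**Theorem 3.** *Suppose that the sources are noisy and at most one is Gaussian. Then $O$ survives in $\mathbb R^d$ if and only if it is Haar, its merges are monotone, and every tree has at most two leaves. The "if" direction holds for all regular sources.*

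For instance, take $d\ge3$ sources, each uniform plus Gaussian noise, and a Haar matrix with one tree. When $m=d$, IMA rejects the Darmois solution for every IMA mixing function. On a suitable manifold, it accepts that solution.

## 6 Conclusion

For noisy sources with at most one Gaussian, the surviving rotations are now known in three settings.

| True mixing | Surviving rotations |
|---|---|
| Conformal (Ghosh et al., 2023) | Signed permutations |
| IMA, $m=d$ | Monotone Haar forests with at most two leaves per tree |
| IMA, $m$ large | All monotone Haar forests |

The manifolds in our counterexamples are adapted to the sources, so the results do not preclude identifiability for typical mixing functions. We have not determined the smallest possible $m$. For sources that are not supersmooth, Theorem 1 applies, but we have not classified its exceptional set.

---

# APPENDIX

## Overview

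- Appendix A proves the results of §3 and §4.
- Appendix B proves the results of §5.1.
- Appendix C proves Theorem 3.

## A Proofs for Sections 3 and 4

### A.1 Preliminaries

We use three classical results.

- **Nash (1956), with the dimension of Gromov (1986, §3.1.7).** Every smooth Riemannian metric on $\mathbb R^d$ equals $J_F^\top J_F$ for some smooth $F:\mathbb R^d\to\mathbb R^{(d+2)(d+3)/2}$.
- **Cramér (1936).** If a sum of independent variables is Gaussian, so is each summand.
- **Hadamard.** A zero-free entire function of order at most $\rho$ is the exponential of a polynomial of degree at most $\rho$. An entire quotient of entire functions of finite order has finite order.

The map $u$ and condition (1) make sense for any invertible matrix $M$ in place of $O$. We work in this generality, which lets us rescale sources. Write $\ell_i=p_i'/p_i$ and $W=\operatorname{diag}(w)$. No $\ell_i$ is constant, since $p_i$ is integrable on $\mathbb R$.

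**Lemma 1.** *The map $u:\mathbb R^d\to(0,1)^d$ is a smooth diffeomorphism.*

*Proof.* Choose a set $I$ of $k$ sources such that $(\tilde x_{1:k},s_{I^c})$ is a linear coordinate system. Up to a constant, the density of $\tilde x_{1:k}$ is the integral of $\prod_{i\in I}p_i(s_i)$ against the law of $s_{I^c}$. It is positive, and it is smooth by dominated convergence.

To integrate it in its last argument, use as integration variable a source $s_j$, $j\in I$, that varies with $\tilde x_k$. The weight $p_j\prod_{i\notin I}p_i$ is integrable. The arguments $\tilde x_{1:k}$ now enter only through factors with bounded derivatives and through one affine limit of integration. Hence $u_k$ is smooth.

In the coordinates $\tilde x$, the map $u$ is triangular with positive diagonal derivatives, and each $u_k$ increases from $0$ to $1$. ∎

Let $b$ be the last column of $M^{-1}$ and let $S$ be its support. The lines $s+\tau b$ are the fibres of $\tilde x_{1:d-1}$. On such a line, the conditional density of $\tau$ is

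$$
\pi(\tau)\propto\prod_{i\in S}p_i(s_i+\tau b_i).
$$

Put $h_i(\tau)=\partial_i u_d(s+\tau b)$.

**Lemma 2.** *The gradients $\nabla u_1,\dots,\nabla u_{d-1}$ are constant along the line and form a basis of $b^\perp$. If $|S|\ge2$, then for $i\in S$,*

$$
h_i(\tau)=\int_{-\infty}^{\tau}\big(\ell_i(s_i+\sigma b_i)-e_i\big)\pi(\sigma)\,d\sigma,
\qquad \sum_{i\in S} b_ih_i=\pi, \tag{3}
$$

*where $e_i$ is the $\pi$-mean of $\ell_i(s_i+\sigma b_i)$. For admissible weights, $(w_i)_{i\in S}$ is at each point a positive multiple of $(b_i/h_i)_{i\in S}$.*

*Proof.* The first claim holds because $u_{1:d-1}$ is a diffeomorphic function of $\tilde x_{1:d-1}$.

For (3), differentiate $u_d(s+\tau b)=\int_{-\infty}^\tau\pi$ in $s_i$ and in $\tau$. Differentiation under the integral is valid because $p_i'$ is bounded and another factor is integrable.

By (1), $W\nabla u_d$ is orthogonal to $b^\perp$, so it is a multiple of $b$. The multiple is positive since $b\cdot\nabla u_d>0$. ∎

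### A.2 Proof of Proposition 1

Let $G=J_f^\top J_f$. The Gram matrix of $f^D$ is $J_u^{-\top}GJ_u^{-1}$, which is diagonal exactly when its inverse $J_uG^{-1}J_u^\top$ is. Thus both contrasts vanish exactly when $G^{-1}$ is diagonal with admissible entries.

Conversely, take admissible weights and divide them by their sum, so that $w_i\le1$. Then $W^{-1}-\frac12 I$ is a Riemannian metric, and equals $J_F^\top J_F$ by Nash's theorem. The graph map $f=(Os/\sqrt2,F)$ is an embedding with $G=W^{-1}$. ∎

### A.3 Proof of Theorem 1

Here $b$ is the last row of $O$. Let $a$ be the first row, so that $\nabla u_1\parallel a$. We may assume that $b$ has no zero entry.

Suppose that $O$ survives. By Lemma 2, the matrix $W=\operatorname{diag}(b_i/\partial_iu_d)$ is positive and admissible. It depends on $O$ only through $b$. Along a line, $Wa$ is orthogonal to the $d-2$ fixed independent vectors $\nabla u_2,\dots,\nabla u_{d-1}$, and so is $b$. Therefore

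$$
\operatorname{rank}\big(b,\;W(s)a,\;W(s+\tau b)a\big)\le2\qquad\text{for all }s,\tau. \tag{4}
$$

Since $\nabla u_d$ is continuous in $(s,b)$, positivity and (4) define a Borel set of matrices. We show that it is null by conditioning on $b$.

First suppose that $W$ is constant up to a scalar along every line. Then the $h_i$ are proportional on each line. By (3), so are the functions $\tau\mapsto\ell_i'(s_i+\tau b_i)$. Varying $s_i$ alone shows that all translates of $\ell_i'$ are proportional. Hence $\ell_i'(x)=c_ie^{\kappa_ix}$ with $c_i\neq0$, and $\kappa_ib_i$ is independent of $i$. The $\kappa_i$ are not all zero, since not all sources are Gaussian. So this case occurs for at most one direction $b$.

For any other $b$ with $W$ positive, fix two non-proportional values $W_0,W_1$ on one line. The rank condition for these two values is algebraic in $a\in b^\perp$. Suppose that it holds for all such $a$. The map $W_0:b^\perp\to\mathbb R^d/\mathbb Rb$ is an isomorphism, and a linear map for which every nonzero vector is an eigenvector is scalar. So for some constant $c$,

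$$
(W_1-cW_0)\,b^\perp\subset\mathbb Rb .
$$

Apply this to the vectors of $b^\perp$ with exactly two nonzero entries. Their images have a zero entry because $d\ge3$, so they vanish. This gives $W_1=cW_0$, a contradiction.

Thus (4) confines $a$ to a proper algebraic cone in $b^\perp$. Given $b$, the vector $a$ is uniform on the unit sphere of $b^\perp$, so this has probability zero. ∎

## B Proofs for Section 5.1

### B.1 Haar matrices

*Proof of Theorem 2(i).* Consider the step from $k$ to $k-1$ in Definition 3. The sums at level $k$ are independent. If $y_L$ is dropped, $u_k$ is therefore a function of $y_L$ alone. If $L$ and $R$ are merged, $u_k$ equals $U(y_L,y_R)$ or $1-U(y_L,y_R)$.

The gradients of $u_1,\dots,u_{k-1}$ span the same space as the gradients of the sums at level $k-1$. So (1) says that, for each $k$, $\nabla u_k$ is $W$-orthogonal to the latter. By disjointness of supports this is automatic, except for $y_L+y_R$ at a merge. There it reads

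$$
w_LU_x+w_RU_y=0,
$$

which is (2). Positive solutions require $0<\alpha_{L,R}<1$. Conversely, if all merges are monotone, the products along root-to-leaf paths are smooth positive solutions. Now apply Proposition 1. ∎

*Proof of Corollary 1.* Sums of independent log-concave variables are log-concave, so it suffices to treat one pair. We use a covariance form of Efron's theorem (cf. Saumard and Wellner, 2018). By (3) with $b=(1,-1)$,

$$
U_x(x,y)=\iint_{\sigma<0<\tau}\big(\ell_1(x+\sigma)-\ell_1(x+\tau)\big)\pi(\sigma)\pi(\tau)\,d\sigma\,d\tau .
$$

This is positive, since $\ell_1$ is nonincreasing and nonconstant and $\pi>0$. Likewise $U_y<0$, so the pair is monotone.

Conversely, rotations in a coordinate plane are Haar. If they all survive, $(s_1,\varepsilon s_2)$ is monotone for each $\varepsilon>0$. For this pair, $U_x(x,0)>0$ reads

$$
\iint_{z'<0<z}\big[p_1'(x-\varepsilon z)p_1(x-\varepsilon z')-p_1(x-\varepsilon z)p_1'(x-\varepsilon z')\big]p_2(z)p_2(z')\,dz\,dz'>0 .
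$$

The bracket is bounded in modulus by $C\varepsilon|z-z'|$. Divided by $\varepsilon$, it tends to $-(z-z')\,p_1(x)^2\,\ell_1'(x)$. Since $s_2$ has a finite mean, dominated convergence gives $\ell_1'\le0$. The same argument applies to every source. ∎

### B.2 Only Haar matrices survive

**Lemma 3.** *For admissible weights, the vectors $(w_i(s+\tau b))_{i\in S}$, $\tau\in\mathbb R$, span a space of dimension at most two.*

*Proof.* Let $W_0,W_1,W_2$ be three values of $W$ on the line. By Lemma 2 and (1), their quadratic forms on $b^\perp$ are diagonal in a common basis.

Put $D_j=W_0^{-1}W_j$. Let $v$ be the unit vector along $W_0^{-1/2}b$, and let $\Pi=I-vv^\top$. The change of variables $W_0^{1/2}$ maps $b^\perp$ to $v^\perp$, and shows that $\Pi D_1\Pi$ and $\Pi D_2\Pi$ have a common orthogonal eigenbasis. So they commute.

Since $D_1D_2=D_2D_1$, their commutator equals

$$
(\Pi D_2v)(\Pi D_1v)^\top-(\Pi D_1v)(\Pi D_2v)^\top .
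$$

Hence $v,D_1v,D_2v$ are linearly dependent. As $v$ has support $S$, the restrictions of $W_0,W_1,W_2$ to $S$ are linearly dependent too. ∎

The next lemma is the main step. Like Cramér's proof of his theorem, it detects Gaussianity through the absence of complex zeros.

**Lemma 4.** *Suppose that the sources are supersmooth, admissible weights exist, and $|S|\ge3$. Then at least two sources are Gaussian.*

*Proof.* Rescale the sources so that $b_i=1$ on $S$. All indices below lie in $S$. By Fourier inversion, each $p_i$ extends to an entire function of finite order.

Fix $s$ such that no two of the functions $\tau\mapsto p_i(s_i+\tau)$ have a common complex zero. This excludes only countably many values of each $s_i-s_j$. By Lemma 2, the $h_i$ are positive on $\mathbb R$ and extend to entire functions of finite order with

$$
h_i'=(\ell_i(s_i+\tau)-e_i)\,\pi,\qquad \sum_i h_i=\pi . \tag{5}
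$$

We claim that two of the $h_i$ are proportional. Suppose not.

*Step 1: parametrization.* Put $c_i=h_i(0)>0$. By Lemmas 2 and 3, the vectors $(c_i/h_i(\tau))_i$ span a plane, which contains $(1,\dots,1)$. Thus

$$
c_i/h_i=A+\lambda_iB. \tag{6}
$$

Here the $\lambda_i$ are distinct real constants, and $A,B$ are real linear combinations of the $1/h_i$. The function $\zeta=-A/B$ is meromorphic and nonconstant. With $\kappa=1/B$,

$$
h_i=\frac{\kappa\,c_i}{\lambda_i-\zeta},\qquad \pi=\kappa\,Q(\zeta),\qquad Q(z)=\sum_i\frac{c_i}{\lambda_i-z}.
$$

The function $Q$ has a zero between any two consecutive $\lambda_i$. Choose two such zeros $z_1\ne z_2$.

*Step 2: $\zeta$ omits $z_1$ and $z_2$.* Suppose that $\zeta(\tau_0)\in\{z_1,z_2\}$ for some $\tau_0\in\mathbb C$. Then $\kappa=h_i(\lambda_i-\zeta)/c_i$ is holomorphic at $\tau_0$. All the $h_i$ vanish there to the same order $n_0\ge0$ as $\kappa$, while $\pi$ vanishes to an order $n>n_0$.

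Exactly one factor $p_j$ of $\pi$ vanishes at $\tau_0$. By (5), $h_j'$ has order exactly $n-1$, and $h_i'$ has order at least $n$ for $i\neq j$.

If $n_0>0$, then $h_i$ has order at least $n+1$ for $i\ne j$, contradicting $n_0<n$. If $n_0=0$, then $(1/h_j)'$ has order $n-1$, while the other $(1/h_i)'$ have order at least $n$. But by (6), $1/h_j$ is a constant linear combination of any two of the other $1/h_i$. This is again a contradiction.

*Step 3: $\zeta$ is constant.* By Step 2, the function

$$
E=\frac{\zeta-z_1}{\zeta-z_2}=\frac{A+z_1B}{A+z_2B}
$$

is entire and zero-free. It is a quotient of entire functions of finite order, so $E=e^P$ for a polynomial $P$.

On $\mathbb R$, both $A+z_1B$ and $A+z_2B$ are convex combinations, with fixed positive coefficients, of the positive functions $A+\lambda_{\min}B$ and $A+\lambda_{\max}B$. So $E$ lies between two positive constants on $\mathbb R$. Hence $P$ is constant, and so is $\zeta$. This contradicts Step 1 and proves the claim.

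*Step 4: Gaussianity.* By the claim and (5), there are $i\ne j$ and $c>0$ with

$$
\ell_i(s_i+\tau)-e_i=c\,\big(\ell_j(s_j+\tau)-e_j\big).
$$

The two sides have no common pole, so neither has a pole. Thus $p_i,p_j$ are zero-free, and $\ell_i,\ell_j$ are polynomials.

This applies to almost every $s$, so some pair $(i,j)$ occurs with two different values of $s_i-s_j$. The polynomial $\ell_i'$ is then proportional to a nontrivial translate of itself, and is therefore constant. So is $\ell_j'$, and both sources are Gaussian. ∎

*Proof of Theorem 2(ii).* We show by induction on $d$ that an invertible $M$ with admissible weights is Haar. The case $d=1$ is trivial. By Lemma 4, $|S|\le2$.

If $|S|=1$, delete that source. If $|S|=2$, say $S=\{1,2\}$, replace $s_1,s_2$ by $y=b_2s_1-b_1s_2$. In either case we obtain $d-1$ linear forms with disjoint supports that span $b^\perp$. They are independent, regular and supersmooth. By Cramér's theorem, at most one is Gaussian.

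The first $d-1$ rows of $M$ define an invertible matrix $M'$ in these new sources, whose Darmois coordinates are $u_1,\dots,u_{d-1}$. Give $y$ the weight $b_2^2w_1+b_1^2w_2$ and keep the other weights. Restricted to a hyperplane transverse to $b$, these weights are admissible for $M'$.

By induction $M'$ is Haar. Disjoint supports in the new sources give disjoint supports in the old ones, so $M$ is Haar. ∎

## C Proof of Theorem 3

**Lemma 5.** *Let $(X,Y)$ be a monotone pair of noisy variables, not both Gaussian. Then:*

*(a) $H=\frac12(\alpha_x/\beta+\beta_y/\alpha)$ is not a function of $x+y$ on any nonempty open set;*

*(b) $\partial_x\partial_y\log(\alpha/\beta)$ does not vanish identically.*

*Proof.* Let $p_1,p_2,p_+$ be the densities of $X,Y,X+Y$. By symmetry, assume that $X$ is not Gaussian. A density containing Gaussian noise of variance $\sigma^2$ is entire, with

$$
|p(x+i\eta)|\le e^{\eta^2/2\sigma^2}p(x).
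$$

It thus has order at most two. By Hadamard's theorem, $p_1$ has a complex zero $z$, say of order $n$. The same bound shows that

$$
U(x,y)=\frac1{p_+(x+y)}\int_{-\infty}^0p_1(x+\tau)\,p_2(y-\tau)\,d\tau
$$

extends meromorphically to $\mathbb C^2$. The corresponding integral over $\mathbb R$ equals $p_+(x+y)$ for complex arguments too.

The function $U(z,\cdot)$ is not constant. Indeed, if it equalled $c$, the nonzero integrable function $k(\tau)=(1_{\tau<0}-c)\,p_1(z+\tau)$ would satisfy $k*p_2=0$. The Fourier transform of $p_2$ has isolated real zeros, by the exponential moment. This would force $k=0$.

Consequently,

$$
\alpha=-\frac{U_y\,p_+(x+y)}{p_1(x)\,p_2(y)}
$$

has a pole of order $n$ at generic points of the complex line $\{x=z\}$, and so does $\beta=1-\alpha$.

(a) Near such a point, $\alpha_x/\beta=n/(x-z)+O(1)$, and $\beta_y/\alpha$ is holomorphic. So $(\partial_x-\partial_y)H$ has a double pole. By the identity theorem, it cannot vanish on an open subset of $\mathbb R^2$.

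(b) Suppose otherwise. Then $\partial_y\log(\alpha/\beta)$ does not depend on $x$. It vanishes on $\{x=z\}$, where $\alpha/\beta=-1$. So $\alpha$ depends on $x$ only.

Taking the divergence of $p_1p_2\,(\alpha,\beta)=p_+\,(-U_y,U_x)$ now gives

$$
\alpha'(x)+\alpha(x)\ell_1(x)+\beta(x)\ell_2(y)=(\log p_+)'(x+y).
$$

Hence $\beta(x)\ell_2'(y)=(\log p_+)''(x+y)$. The left side has a pole along $\{x=z\}$ and the right side does not, a contradiction. ∎

*Proof of Theorem 3.*

**Sufficiency.** For a tree with two leaves, consider the metric $ds_1^2/\alpha+ds_2^2/\beta$ on $\mathbb R^2$. By the uniformization theorem, it admits a conformal diffeomorphism onto the Euclidean plane or disc. Take the product of these maps, with the identity on isolated leaves. This is an embedding into $\mathbb R^d$ with diagonal Gram matrix, and its weights satisfy (2).

**Necessity.** By Theorem 2, $O$ is Haar with monotone merges. The metric $G=\sum_i ds_i^2/w_i$ induced by $f$ satisfies (2), and it is flat because $m=d$.

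Suppose that some node has at least three leaves, and choose a minimal such node $L\cup R$. We may assume that $L=\{1,2\}$ and $q=|R|\in\{1,2\}$. By (2), the block of $G$ on $L\cup R$ is a positive function of $s$ times

$$
g=g_L+\varphi(y_L,y_R)^2\,g_R,\qquad \varphi^2=\alpha_{L,R}/\beta_{L,R}.
$$

Here $g_L=ds_1^2/\alpha+ds_2^2/\beta$ is formed from the pair $(s_1,s_2)$. The metric $g_R$ is defined likewise if $q=2$, and equals $dy_R^2$ if $q=1$.

The metric $g$ does not depend on the remaining sources. The slices on which those sources are fixed are therefore totally umbilical in Euclidean space, so they are pieces of spheres or affine subspaces. Hence $g$ is locally conformally flat.

For coordinate vectors $X,Y$ along $L$ and $V$ along $R$, the curvature formulas for a twisted product (Fernández-López et al., 2001) read

$$
\operatorname{Ric}(X,V)=(1-q)\,XV\log\varphi,\qquad
\operatorname{Ric}(X,Y)=\operatorname{Ric}_{g_L}(X,Y)-q\,\frac{\operatorname{Hess}_{g_L}\varphi\,(X,Y)}{\varphi}. \tag{7}
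$$

*Case $q=2$.* The $L$-slices are totally geodesic for $g$. So curvature components with three arguments along $L$ and one along $R$ vanish. Since the Weyl tensor vanishes and $|L|=2$, this gives $\operatorname{Ric}(X,V)=0$. By (7), $\partial_{y_L}\partial_{y_R}\log\varphi\equiv0$. This contradicts Lemma 5(b), because $y_L$ is not Gaussian.

*Case $q=1$.* Write $y=y_L$ and $t=y_R$. Locally, $\rho^{-2}g$ is flat for some positive function $\rho$. In dimension three, this makes $\operatorname{Ric}+\rho^{-1}\operatorname{Hess}_g\rho$ a multiple of $g$.

By (7), the mixed components give $X(\rho_t/\varphi)=0$, so $\rho_t=c(t)\varphi$. Let $\operatorname{Hess}^\circ$ denote the trace-free Hessian of $g_L$. The components along $L$ give

$$
T:=\varphi^{-1}\operatorname{Hess}^\circ\varphi=\rho^{-1}\operatorname{Hess}^\circ\rho .
$$

It follows that

$$
\partial_tT=\rho^{-2}\big(\rho\operatorname{Hess}^\circ\rho_t-\rho_t\operatorname{Hess}^\circ\rho\big)=0 .
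$$

Now $|\nabla y|^2_{g_L}=\alpha+\beta=1$. So $\operatorname{Hess}_{g_L}y=H\,(g_L-dy^2)$, where

$$
H=\Delta_{g_L}y=\tfrac12\big(\partial_1\alpha/\beta+\partial_2\beta/\alpha\big).
$$

Hence $T=\varphi^{-1}(\varphi_{yy}-H\varphi_y)\,(dy^2-\tfrac12g_L)$, and $\partial_tT=0$ becomes

$$
\partial_t(\varphi_{yy}/\varphi)=H\,\partial_t\partial_y\log\varphi .
$$

By Lemma 5(b) for $(y_L,y_R)$, the coefficient of $H$ is nonzero on an open set of $(y,t)$. Fixing $t$ there expresses $H$ as a function of $y=s_1+s_2$ on an open set. This contradicts Lemma 5(a) for $(s_1,s_2)$. ∎
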